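# PROJECTION ONTO THE DUAL QUATERNION UNITARY GROUP: A CONSTANT-FACTOR ALGORITHM AND HARDNESS OF APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Euclidean projection onto the unit dual quaternion set has a closed form. Unit dual quaternions are the unitary dual quaternion matrices of order one, and we ask what remains of this fact for order $n$. We give an explicit expression that equals the distance to the dual unitary group up to an absolute constant factor, independent of $n$ and of the size of the dual part. We then design a randomized algorithm that returns a dual unitary matrix whose expected squared error is within an absolute constant factor of the optimum. In exact arithmetic, it uses $O(n)$ singular value decompositions and one Schur decomposition. Finally, we prove that for some absolute constant $c>0$ it is NP-hard to approximate the distance within the factor $1+c$. All three results also hold for dual complex matrices. The distance estimate fails for dual real matrices.

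**Key words:** *dual quaternion matrix, dual unitary group, nonconvex projection, approximation algorithm, error bound, NP-hardness*

**Mathematics Subject Classification:** *15B33, 65K05, 68Q17, 90C26*

## 1 Introduction

A dual quaternion is an expression $\breve a=a+\epsilon b$, where $a$ and $b$ are quaternions and $\epsilon$ is a central element with $\epsilon^2=0$. The solutions of $\breve q^*\breve q=1$ are called unit dual quaternions. They encode rigid motions and are the unknowns in hand-eye calibration [2]. Square matrices of dual quaternions admit singular value decompositions [14], whose outer factors lie in the dual unitary group

$$\Omega_n:=\{\breve Q=Q+\epsilon Q' \mid \breve Q^*\breve Q=I_n\}.$$

The unit dual quaternion set is $\Omega_1$.

Li, Chen and Li [10] reduced the Euclidean projection onto $\Omega_1$ to a quartic equation, for $a$ not a real multiple of $b$, and built a proximal linearized algorithm on it. Li, Cui and Xie [11] completed the analysis of the degenerate cases. An example in [10] shows that the naive method, which normalizes $a$ first and corrects $b$ afterwards, can be far from optimal. In fact, its error ratio is unbounded. For $\breve a=1+\epsilon t$ it returns $1$, with error $|t|$, while the unit dual quaternion $\mathbf i+\epsilon t$ is at distance $\sqrt2$. Thus the polar decomposition, which gives the nearest ordinary unitary matrix [3], carries no guarantee here.

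Several related matrix problems have been studied recently. Lai, Lim and Tang [9] proved that general quadratic optimization on Stiefel manifolds is NP-hard. Shu [15] proved the same for the unbalanced Procrustes problem. Xie, Zhu and Tang [17] determined the dimensions in which strong duality always holds for the nearest rectangular symplectic matrix. For the Euclidean projection onto $\Omega_n$ with general $n$, we know of no earlier approximation guarantee or hardness result.

In this paper, we ask whether the projection of [10] extends efficiently to matrices. For an $n\times n$ dual quaternion or dual complex matrix $\breve A=A+\epsilon B$, we consider

$$d(\breve A):=\min_{\breve Q\in\Omega_n}\|\breve Q-\breve A\|,\qquad \|A+\epsilon B\|^2:=\|A\|_F^2+\|B\|_F^2. \tag{1.1}$$

First, we show that a closed form survives up to a constant factor. After a unitary change of bases, let $B=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_i\ge0$. Put $\omega(t):=t^2/(4+t^2)$ and

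$$\rho(\breve A)^2:=\sum_i(\sigma_i(A)-1)^2+\sum_{i,j}\left[\omega(\sigma_i+\sigma_j)\left|\frac{A_{ij}+\bar A_{ji}}2\right|^2+\omega(\sigma_i-\sigma_j)\left|\frac{A_{ij}-\bar A_{ji}}2\right|^2\right], \tag{1.2}$$

where $\sigma_i(A)$ are the singular values of $A$. Then $d(\breve A)$ and $\rho(\breve A)$ agree up to absolute constant factors. Second, we give a randomized algorithm that, in exact arithmetic, finds a point of $\Omega_n$ with expected squared error $O(d(\breve A)^2)$. These two results form Theorem 4.1, which also yields a global error bound for the unbounded set $\Omega_n$. Finally, unless P = NP, no polynomial-time algorithm approximates $d(\breve A)$ within a certain absolute factor $1+c>1$ (Theorem 5.3).

The main tool is an estimate for almost commuting matrices. Kachkovskiy and Safarov [8] obtained the optimal square-root estimate for Hermitian pairs in the operator norm. Glebsky [5] and Filonov and Kachkovskiy [4] treated the normalized Frobenius norm. We need a linear estimate in the unnormalized Frobenius norm, with no dependence on the dimension. Theorem 3.3 gives one for a Hermitian matrix and a skew-Hermitian contraction, in terms of their commutator and the failure of the contraction to be unitary. Its proof draws on two known ideas: comparing a matrix with the diagonal of its Schur form, as in Henrici [7], and regularizing a log-determinant by a random perturbation, as in Śniady [16].

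Section 2 collects facts on quaternion matrices and eliminates the dual part from (1.1). The estimate for almost commuting matrices is proved in Section 3 and applied to the projection in Section 4. Section 5 contains the hardness result, and Section 6 concludes the paper.

## 2 Preliminary on Dual Quaternion Matrices

Throughout, $\mathbb F$ is the quaternion algebra $\mathbb H$ or its subfield $\mathbb C$, and $\Omega_n$ is taken over $\mathbb F$. We write

$$\langle X,Y\rangle:=\operatorname{Re}\operatorname{tr}(X^*Y),\quad [X,Y]:=XY-YX,\quad \operatorname{He}X:=\frac{X+X^*}2,\quad \operatorname{Sk}X:=\frac{X-X^*}2 .$$

The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

Every square matrix over $\mathbb F$ has a singular value decomposition (SVD). It also has a Schur decomposition $W\Theta W^*$, where $W$ is unitary and $\Theta$ is upper triangular with complex diagonal entries. The complex representation of quaternion matrices preserves sums, products and conjugate transposes, and it repeats each singular value twice; see [18]. Hence the following standard facts hold over both algebras.

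(a) A *polar factor* of $X$, that is, a unitary $Q$ with $X=Q(X^*X)^{1/2}$, is a nearest unitary matrix to $X$ in the Frobenius norm. Its squared distance is $\sum_i(\sigma_i(X)-1)^2$. A skew-Hermitian matrix has a skew-Hermitian polar factor.

(b) Mirsky's inequality holds: $\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*$.

(c) The function $\operatorname{Det}X:=\prod_i\sigma_i(X)$ is continuous and multiplicative. On a block triangular matrix it is the product of its values on the diagonal blocks. An empty determinant is $1$.

For fixed $B$, define

$$e(X):=\tfrac12\|\operatorname{He}(B^*X)\|_F^2+\tfrac12\|\operatorname{He}(XB^*)\|_F^2 . \tag{2.1}$$

If $X=Q$ is unitary, the two terms are equal, because $B^*Q=Q^*(QB^*)Q$.

**Lemma 2.1.** *Among the points of $\Omega_n$ with standard part $Q$, the nearest one to $\breve A$ is $Q+\epsilon Q\operatorname{Sk}(Q^*B)$. Its squared distance is $\|Q-A\|_F^2+e(Q)$. In particular,*

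$$d(\breve A)^2=\min_{Q^*Q=I}\ \|Q-A\|_F^2+e(Q).$$

*Proof.* We have $Q+\epsilon Q'\in\Omega_n$ if and only if $Q$ is unitary and $Q'=QK$ with $K$ skew-Hermitian. The quantity $\|QK-B\|_F^2$ is minimized by $K=\operatorname{Sk}(Q^*B)$, with value $\|\operatorname{He}(Q^*B)\|_F^2=e(Q)$. □

Let $B=U\Sigma V^*$ be an SVD. The substitution $X\mapsto U^*XV$, applied to all matrices, preserves $\Omega_n$, distances and (2.1). We may therefore assume that $B=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. With $H=\operatorname{He}X$ and $S=\operatorname{Sk}X$, we then have

$$2\operatorname{He}(\Sigma X)=\Sigma H+H\Sigma+[\Sigma,S],\qquad 2\operatorname{He}(X\Sigma)=\Sigma H+H\Sigma-[\Sigma,S]. \tag{2.2}$$

The parallelogram law gives

$$4e(X)=\|\Sigma H+H\Sigma\|_F^2+\|[\Sigma,S]\|_F^2=\sum_{i,j}\left[(\sigma_i+\sigma_j)^2|H_{ij}|^2+(\sigma_i-\sigma_j)^2|S_{ij}|^2\right]. \tag{2.3}$$

## 3 A Randomized Rounding Algorithm

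Let $D=\operatorname{diag}(d_1,\dots,d_m)$ be real, and let $Y\in\mathbb F^{m\times m}$ be skew-Hermitian with $\|Y\|_2\le1$. No bound on $D$ is assumed. We want to round $Y$ to a skew-Hermitian unitary matrix while controlling its commutator with $D$. The error will be measured by

$$\Delta:=[D,Y]-Y^2-I,\qquad \delta:=\|\Delta\|_F .$$

The matrix $\Delta$ is Hermitian. For $t\in\mathbb R$, put

$$T_t:=D+Y-tI,\qquad R_t:=\big((D-tI)^2+I\big)^{-1/2},\qquad \Delta_t:=R_t\Delta R_t .$$

Since $T_t^*T_t=R_t^{-2}+\Delta$, we have

$$(T_tR_t)^*(T_tR_t)=I+\Delta_t. \tag{3.1}$$

The functions $(1+t^2)^{-1}$ and $(1+t^2)^{-2}$ have integrals $\pi$ and $\pi/2$. Entrywise integration and the Cauchy–Schwarz inequality therefore give

$$\int_{\mathbb R}\operatorname{tr}\Delta_t\,dt=\pi(\|Y\|_F^2-m),\qquad \int_{\mathbb R}\|\Delta_t\|_F^2\,dt\le\frac\pi2\delta^2. \tag{3.2}$$

We will round $Y$ in a Schur basis. This works when the eigenvalues have imaginary parts close to $\pm1$, and the sum of the absolute imaginary parts can be read from an integral of $\log\operatorname{Det}(T_tR_t)$. By (3.1) and (3.2), the only obstacle is that $T_t$ may have small singular values. Algorithm 1 perturbs the corresponding directions at random.

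---

**Algorithm 1** Rounding of $Y$ relative to $D$.

1. For each integer $j$ with $\min_i|d_i-j/2|<3/2$, compute an SVD of $T_{j/2}$. Let $r_j$ be the number of singular values below $1/2$. Collect their left and right singular vectors in $U_j,V_j\in\mathbb F^{m\times r_j}$.
2. Draw independent scalars $\zeta_{jl}$ uniformly from the unit sphere of $\mathbb F$, and set
$$G=\sum_jU_j\operatorname{diag}(\zeta_{j1},\dots,\zeta_{jr_j})V_j^*.$$
3. Compute a Schur decomposition $D+Y+G=W\Theta W^*$, with diagonal entries $\lambda_1,\dots,\lambda_m\in\mathbb C$.
4. Return $J=W\operatorname{diag}(\pm\mathbf i,\dots,\pm\mathbf i)W^*$, where the $i$-th sign is $+$ if and only if $\operatorname{Im}\lambda_i\ge0$.

---

Step 1 involves at most $6m$ integers. For every other $j$, the matrix $T_{j/2}$ has no singular value below $1/2$, and we set $r_j=0$.

The first lemma shows that, on average, a perturbation made at one grid point does no harm at the others.

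**Lemma 3.1.** *Let $M$ be a square matrix over $\mathbb F$, and let $M'$ be obtained by deleting its first row and column. Let $M(\zeta)$ be obtained by adding $\zeta$ to $M_{11}$, where $\zeta$ is uniform on the unit sphere of $\mathbb F$. Then*

$$\mathbb E\log\operatorname{Det}M(\zeta)\ge\max\{\log\operatorname{Det}M,\ \log\operatorname{Det}M'\}.$$

*Proof.* Suppose that $M'$ is invertible, and let $c$ be its Schur complement in $M$. Then $\operatorname{Det}M(\zeta)=|c+\zeta|\operatorname{Det}M'$ and $\operatorname{Det}M=|c|\operatorname{Det}M'$. The case $c=0$ is clear, so let $c\ne0$. The function $\log|x|$ is subharmonic on $\mathbb R^2$ and on $\mathbb R^4$. Hence $\mathbb E\log|c+\zeta|\ge\log|c|$. Since $|c+\zeta|=\big|c/|c|+|c|\zeta\big|$, subharmonicity also gives $\mathbb E\log|c+\zeta|\ge0$. This proves both bounds.

The same formulas give $|\operatorname{Det}M(\zeta)-\operatorname{Det}M|\le\operatorname{Det}M'$. By continuity, this remains true for singular $M'$. In that case $\operatorname{Det}M(\zeta)=\operatorname{Det}M$, and the assertion follows. □

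**Lemma 3.2.** *If $|t-j/2|\le1/4$, then $r_j\le6\|\Delta_t\|_F^2$ and*

$$\mathbb E\log\operatorname{Det}\big((T_t+G)R_t\big)\ge\tfrac12\operatorname{tr}\Delta_t-390\|\Delta_t\|_F^2. \tag{3.3}$$

*Proof.* Write $U=U_j$ and $V=V_j$. Both $\|T_tV\|_2$ and $\|U^*T_t\|_2$ are at most $3/4$. For $x$ in the range of $V$, we thus have $\|T_tx\|\le\frac34\|R_t^{-1}x\|$. By (3.1) and the min-max principle, $\Delta_t$ has at least $r_j$ eigenvalues that are at most $-7/16$. This proves the first claim.

Next, apply Lemma 3.1 to one rank-one term of $G$ at a time, in suitable orthonormal bases and conditionally on the other terms. Its first bound removes every term belonging to a grid point other than $j/2$. In bases that extend the columns of $U$ and $V$, the remaining perturbation is $\operatorname{diag}(\zeta_{j1},\dots,\zeta_{jr_j},0,\dots,0)$. The second bound then deletes the first $r_j$ rows and columns. We obtain

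$$\mathbb E\log\operatorname{Det}(T_t+G)\ge\log\operatorname{Det}\widetilde T,\qquad \widetilde T:=UV^*+(I-UU^*)T_t(I-VV^*). \tag{3.4}$$

In these bases $\widetilde T$ has two diagonal blocks. One is an identity matrix. The other is within $1/4$, in spectral norm, of a matrix whose singular values are at least $1/2$. Hence $\|\widetilde Tx\|\ge\|x\|/4$ for all $x$. Moreover,

$$\widetilde T-T_t=UV^*-T_tVV^*-UU^*T_t(I-VV^*)$$

has spectral norm at most $3$ and nuclear norm at most $3r_j$. Consequently,

$$\|R_t^{-1}x\|\le\|(D-tI)x\|+\|x\|\le\|\widetilde Tx\|+5\|x\|\le21\|\widetilde Tx\|,$$

so all singular values of $\widetilde TR_t$ are at least $1/21$.

The function $\varphi(s):=\log\max\{s,1/21\}$ is $21$-Lipschitz. Let $\mu_i\ge-1$ be the eigenvalues of $\Delta_t$. By Mirsky's inequality, $\|R_t\|_2\le1$ and (3.1),

$$\log\operatorname{Det}(\widetilde TR_t)=\sum_i\varphi\big(\sigma_i(\widetilde TR_t)\big)\ge\sum_i\varphi\big(\sqrt{1+\mu_i}\big)-63r_j .$$

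Finally, $\varphi(\sqrt{1+\mu})\ge\mu/2-12\mu^2$ for all $\mu\ge-1$. For $\mu\ge-1/2$ this follows from $\log(1+\mu)\ge\mu-\mu^2$. For $\mu<-1/2$ it follows from $\log21<13/4$. Combining these estimates with (3.4) and $63r_j\le378\|\Delta_t\|_F^2$ proves (3.3). □

**Theorem 3.3.** *Let $D$ be real diagonal, and let $Y$ be skew-Hermitian with $\|Y\|_2\le1$. Algorithm 1 returns a skew-Hermitian unitary matrix $J$ such that*

$$\mathbb E\left(\|J-Y\|_F^2+\|[D,J]\|_F^2\right)\le8000\left(\|[D,Y]\|_F+\|I+Y^2\|_F\right)^2 .$$

*Proof.* Let $r:=\sum_jr_j$. Integrating the first claim of Lemma 3.2 and using (3.2), we get $r\le6\pi\delta^2\le19\delta^2$. The matrix $G$ is a sum of $r$ independent, centered, rank-one matrices of norm one. Therefore

$$|\langle J,G\rangle|\le r,\qquad \mathbb E\|G\|_F^2=r. \tag{3.5}$$

The Schur decomposition gives

$$\operatorname{Det}\big((T_t+G)R_t\big)=\prod_{i=1}^m\frac{|t-\lambda_i|}{|t-d_i-\mathbf i|}.$$

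Direct integration shows that, uniformly for $\lambda$ in a bounded subset of $\mathbb C$,

$$\int_{-L}^L\log|t-\lambda|\,dt=2L\log L-2L+\pi|\operatorname{Im}\lambda|+o(1)\qquad(L\to\infty).$$

Integrate (3.3) over $[-L,L]$. The integral and the expectation can be exchanged because the integrand is bounded above. The $\lambda_i$ are bounded independently of the random choices, so we may let $L\to\infty$. With (3.2), this yields

$$\mathbb E\sum_i|\operatorname{Im}\lambda_i|\ge\tfrac12\big(m+\|Y\|_F^2\big)-195\delta^2 .$$

By the definition of $J$, we have $\langle J,D+Y+G\rangle=\sum_i|\operatorname{Im}\lambda_i|$. Also $\langle J,D\rangle=0$. Hence (3.5) gives

$$\mathbb E\|J-Y\|_F^2=m+\|Y\|_F^2-2\,\mathbb E\langle J,Y\rangle\le390\delta^2+2r\le428\delta^2 .$$

It remains to bound the commutator. In the identity

$$W^*DW=(\Theta-W^*JW)-W^*(Y-J+G)W,$$

the first term on the right is upper triangular. Since $W^*DW$ is Hermitian, its off-diagonal part has squared Frobenius norm at most $2\|Y-J+G\|_F^2$. Its diagonal part is real and commutes with $W^*JW$. Thus

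$$\mathbb E\|[D,J]\|_F^2\le8\,\mathbb E\|Y-J+G\|_F^2\le16(428+19)\delta^2=7152\delta^2 .$$

The theorem follows from $\delta\le\|[D,Y]\|_F+\|I+Y^2\|_F$. □

## 4 Approximate Projection onto the Dual Unitary Group

Assume $B=\Sigma$. Dropping the constraint in Lemma 2.1 leads to

$$p(M)^2:=\min_{X\in\mathbb F^{n\times n}}\ \|X-M\|_F^2+e(X). \tag{4.1}$$

By (2.3), this problem separates over the entries of $\operatorname{He}X$ and $\operatorname{Sk}X$. Its solution is $X=H+S$, where

$$H_{ij}=\frac{4(\operatorname{He}M)_{ij}}{4+(\sigma_i+\sigma_j)^2},\qquad S_{ij}=\frac{4(\operatorname{Sk}M)_{ij}}{4+(\sigma_i-\sigma_j)^2}. \tag{4.2}$$

Substitution shows that $p(A)^2$ is the second sum in (1.2). In particular, $p$ is a seminorm with $p\le\|\cdot\|_F$, and

$$\rho(\breve A)^2=\sum_i(\sigma_i(A)-1)^2+p(A)^2. \tag{4.3}$$

Formulas (2.1), (4.1) and (4.3) also make sense for non-diagonal $B$. They show that $\rho$ does not depend on the chosen SVD.

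The solution of (4.1) is not unitary, and taking its polar factor can increase $e$ by an arbitrary amount. This already happens for $M=1$ and $\Sigma=t$. We therefore apply Algorithm 1 before taking the polar factor.

---

**Algorithm 2** Approximate projection of $\breve A=A+\epsilon B$ onto $\Omega_n$.

1. Compute an SVD $B=U\Sigma V^*$ and a polar factor $Q_0$ of $U^*AV$.
2. Compute $H$ and $S$ by (4.2) with $M=Q_0$.
3. Apply Algorithm 1 to
$$D=\begin{pmatrix}\Sigma&0\\0&-\Sigma\end{pmatrix},\qquad Y=\begin{pmatrix}S&H\\-H&-S\end{pmatrix},$$
and partition its output $J$ into $n\times n$ blocks $J_{ab}$.
4. Compute a polar factor $Q$ of $Z:=H+J_{11}$.
5. Return $\breve Q=U\big(Q+\epsilon Q\operatorname{Sk}(Q^*\Sigma)\big)V^*$.

---

The algorithm uses $O(n)$ SVDs and one Schur decomposition, all of order at most $2n$. We analyze it in exact arithmetic.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every $n$ and every $n\times n$ dual quaternion or dual complex matrix $\breve A$, Algorithm 2 returns a point $\breve Q\in\Omega_n$, and*

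$$\tfrac12\rho(\breve A)^2\le d(\breve A)^2\le\mathbb E\|\breve Q-\breve A\|^2\le C\rho(\breve A)^2 .$$

*Proof.* We may assume $U=V=I$, and we write $\rho=\rho(\breve A)$. By Lemma 2.1, each of the two terms in (4.3) is at most $d(\breve A)^2$. This proves the first inequality. The second holds because $\breve Q\in\Omega_n$. It remains to check that Step 3 is well defined and to prove the last inequality.

Put $X=H+S$. We have $\|Q_0-A\|_F\le\rho$ and $p(Q_0)\le p(A)+\|Q_0-A\|_F\le2\rho$. Hence

$$\|X-Q_0\|_F^2+e(X)\le4\rho^2. \tag{4.4}$$

The matrix

$$Y_0:=\begin{pmatrix}\operatorname{Sk}Q_0&\operatorname{He}Q_0\\-\operatorname{He}Q_0&-\operatorname{Sk}Q_0\end{pmatrix}=\frac12\begin{pmatrix}I&I\\I&-I\end{pmatrix}\begin{pmatrix}0&-Q_0^*\\Q_0&0\end{pmatrix}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$$

is skew-Hermitian and unitary. By (4.2), $Y_{ij}=4(Y_0)_{ij}/(4+(d_i-d_j)^2)$. Equivalently,

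$$Y=\int_{\mathbb R}\exp(-2|x|)\big(\cos(xD)\,Y_0\cos(xD)+\sin(xD)\,Y_0\sin(xD)\big)\,dx .$$

The matrix in parentheses is a compression of $Y_0\oplus Y_0$, and the weight has integral one. Thus $\|Y\|_2\le1$, and Algorithm 1 applies. Furthermore,

$$\|[D,Y]\|_F^2=8e(X),\qquad \|I+Y^2\|_F=\|Y^2-Y_0^2\|_F\le2\sqrt2\,\|X-Q_0\|_F .$$

By (4.4) and Theorem 3.3, the quantity

$$\theta:=\rho+\|J-Y\|_F+\|[D,J]\|_F$$

satisfies $\mathbb E\theta^2=O(\rho^2)$.

For the standard part, we have $\|Z-X\|_F=\|J_{11}-S\|_F\le\theta$, so $\|Z-Q_0\|_F=O(\theta)$. Since $Q$ is a nearest unitary matrix to $Z$, we get

$$\|Q-A\|_F\le2\|Z-Q_0\|_F+\|Q_0-A\|_F=O(\theta). \tag{4.5}$$

For the dual part, note that $\|M\Sigma\|_F\le\|\Sigma M+M\Sigma\|_F$ for every $M$, because $\sigma_i\ge0$. The first block column of $[D,J]$ consists of $[\Sigma,J_{11}]$ and $-(\Sigma J_{21}+J_{21}\Sigma)$. Together with (2.3) and (4.4), this gives

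$$\|[\Sigma,J_{11}]\|_F+\|J_{21}\Sigma\|_F+\|\Sigma H+H\Sigma\|_F+\|H\Sigma\|_F=O(\theta). \tag{4.6}$$

From $J_{11}^*J_{11}+J_{21}^*J_{21}=I$ we obtain

$$(I-Z^*Z)\Sigma=J_{21}^*J_{21}\Sigma-Z^*H\Sigma-H\Sigma J_{11}+H[\Sigma,J_{11}].$$

The matrices $H$, $J_{11}$ and $J_{21}$ have spectral norm at most one. By (4.6), the right side therefore has Frobenius norm $O(\theta)$. Since

$$Q-Z=Q\big(I+(Z^*Z)^{1/2}\big)^{-1}(I-Z^*Z),$$

it follows that $\|(Q-Z)\Sigma\|_F=O(\theta)$. Now $\operatorname{He}Z=H$ and $\operatorname{Sk}Z=J_{11}$, so (2.2) and (4.6) yield

$$e(Q)^{1/2}=\|\operatorname{He}(Q\Sigma)\|_F\le\|(Q-Z)\Sigma\|_F+\|\operatorname{He}(Z\Sigma)\|_F=O(\theta).$$

By (4.5) and Lemma 2.1, $\|\breve Q-\breve A\|^2=O(\theta^2)$. Taking expectations completes the proof. □

Estimating the distance requires neither randomness nor exact spectral computations.

**Corollary 4.2.** *For rational input, $d(\breve A)$ can be approximated within an absolute constant factor in deterministic polynomial time.*

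*Proof.* In the original coordinates, (4.1) minimizes a strictly convex quadratic function with rational coefficients. So $p(A)^2$ is found by solving a rational linear system. The first term of (4.3) is within a factor two of the rational number $\operatorname{tr}\big((A^*A-I)^2(A^*A+I)^{-1}\big)$. Apply Theorem 4.1. □

**Corollary 4.3.** *There is an absolute constant $C'$ such that every square dual quaternion or dual complex matrix satisfies*

$$d(\breve A)\le C'\left(\|\breve A^*\breve A-I\|+\|\breve A\breve A^*-I\|\right).$$

*Proof.* Taking $X=A$ in (4.1) gives $\rho(\breve A)^2\le\|A^*A-I\|_F^2+e(A)$. The dual parts of the two residuals are $2\operatorname{He}(B^*A)$ and $2\operatorname{He}(AB^*)$. Apply Theorem 4.1. □

We close this section with three examples.

**Example 4.4.** For $\breve a=1+10\epsilon(1+\mathbf i+\mathbf j+\mathbf k)$, formula (1.2) gives $\rho=\frac12\sqrt{400/401}\approx0.4994$. The true distance reported in [10, Example 3.4] is $0.5170$, and the naive method has error $10$.

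**Example 4.5.** Both residuals are needed in Corollary 4.3, although either one defines $\Omega_n$. For $\eta>0$, let

$$A=\begin{pmatrix}0&1\\-1-\eta&0\end{pmatrix},\qquad B=\frac1{\eta^2}\begin{pmatrix}1+\eta&0\\0&1\end{pmatrix}.$$

The matrix $B^*A$ is skew-Hermitian, so $\|\breve A^*\breve A-I\|=2\eta+\eta^2$, which tends to zero with $\eta$. However, $d(\breve A)^2\ge p(A)^2\ge2\omega(1/\eta)\to2$.

**Example 4.6.** Theorem 4.1 fails over the real field. The only dual real orthogonal matrices of order one are $\pm1$. Their distance from $\epsilon t$ is $\sqrt{1+t^2}$, while $\rho(\epsilon t)=1$.

## 5 Hardness of Accurate Projection

We now show that, unless P = NP, the factor in Corollary 4.2 cannot be made arbitrarily close to one. The first step is a second-order expansion of the squared distance, with a remainder proportional to the order of the matrix.

Let $n=7N$ and $\Sigma=\operatorname{diag}(I_N,2I_N,\dots,7I_N)$. Let $\mathcal J$ be the set of skew-Hermitian unitary matrices $J=\operatorname{diag}(J_1,\dots,J_7)$ with $N\times N$ blocks.

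**Lemma 5.1.** *Let $F$ and $G$ be Hermitian matrices with zero diagonal blocks and spectral norms at most $\beta$. For $0<\eta\le1$ and $A=\eta(\Sigma F-G\Sigma)$,*

$$d(A+\epsilon\Sigma)^2=n+\|A\|_F^2-\eta^2\max_{J\in\mathcal J}\|F+JGJ\|_F^2+O_\beta(\eta^3N).$$

*Proof.* By Lemma 2.1, the left side equals $n+\|A\|_F^2$ plus the minimum over unitary $Q$ of

$$f(Q):=\|\operatorname{He}(\Sigma Q)\|_F^2-2\langle A,Q\rangle .$$

For $J\in\mathcal J$, put $M:=F+JGJ$ and $P:=JG\Sigma-\Sigma GJ$. Both matrices are Hermitian, have zero diagonal blocks, and have spectral norm $O_\beta(1)$. They satisfy $A=\eta(\Sigma M+JP)$. Since $\operatorname{tr}P=0$ and $(Q-J)^*(Q-J)=2I-2\operatorname{He}(J^*Q)$, completing the square gives

$$f(Q)=\|\operatorname{He}(\Sigma Q)-\eta M\|_F^2-\eta^2\|M\|_F^2+\eta\langle P,(Q-J)^*(Q-J)\rangle. \tag{5.1}$$

For the upper bound, fix $J$. For $1\le a<b\le7$, solve

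$$aJ_aK_{ab}+bK_{ab}J_b=2M_{ab}.$$

The left side is real-linear in $K_{ab}$, and its spectral norm is at least $(b-a)\|K_{ab}\|_2$. Hence a solution exists and has spectral norm $O_\beta(1)$. Complete these blocks to a skew-Hermitian matrix $K$ with zero diagonal blocks. Then $\operatorname{He}(\Sigma JK)=M$ and $\operatorname{He}(\Sigma J)=0$. For $Q=J\exp(\eta K)$, we have

$$\|Q-J\|_2=O_\beta(\eta),\qquad \|\operatorname{He}(\Sigma Q)-\eta M\|_2=O_\beta(\eta^2).$$

So (5.1) gives $f(Q)=-\eta^2\|M\|_F^2+O_\beta(\eta^3N)$.

For the lower bound, let $Q$ minimize $f$, and let $Z$ be the block diagonal part of $\operatorname{Sk}Q$. By (2.3), $\|Q-Z\|_F^2\le4e(Q)$. Since $f$ vanishes on $\mathcal J$ and $A$ has zero diagonal blocks,

$$e(Q)\le2\langle A,Q-Z\rangle\le4\|A\|_F\,e(Q)^{1/2}.$$

Thus $e(Q)=O_\beta(\eta^2N)$. Choose a polar factor $J\in\mathcal J$ of $Z$. Then $\|Q-J\|_F^2\le4\|Q-Z\|_F^2=O_\beta(\eta^2N)$. For this $J$, identity (5.1) gives $f(Q)\ge-\eta^2\|M\|_F^2-O_\beta(\eta^3N)$. □

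Next, we force a block of $J$ to encode a vector of signs, using only four commutation conditions. As in Harrow's construction of quantum expanders [6], the required spectral gap comes from a Cayley graph.

By a consequence of Selberg's theorem [12, Section 4.4], the Cayley graphs of $\mathrm{SL}_2(\mathbb Z/q\mathbb Z)$, $q$ prime, with generators

$$g_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad g_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$

have a spectral gap bounded below independently of $q$. Applied to each orbit, this gives the following statement.

**(S)** *If $\mathrm{SL}_2(\mathbb Z/q\mathbb Z)$ acts on a finite set, then every complex function $\phi$ on that set is within Euclidean distance $O(\|\phi\circ g_1-\phi\|+\|\phi\circ g_2-\phi\|)$ of a function that is constant on orbits.*

**Lemma 5.2.** *For every $\nu\ge8$, one can construct in time polynomial in $\nu$ an integer $L\le4\nu$ and unitary matrices $T_1,\dots,T_4$ of order $N=\nu L$, with entries in $\{0,\pm1,\mathbf i\}$, that have the following properties. Each matrix*

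$$J(\xi):=\mathbf i\operatorname{diag}(\xi)\otimes I_L,\qquad \xi\in\{\pm1\}^\nu,$$

*commutes with all $T_i$. Every skew-Hermitian unitary $J\in\mathbb F^{N\times N}$ satisfies*

$$\min_\xi\|J-J(\xi)\|_F=O\Big(\sum_{i=1}^4\|[J,T_i]\|_F\Big).$$

*Proof.* Choose a power of two $h$ with $\nu<h\le2\nu$ and a prime $q$ with $h<q<2h$. Put $L=q+1$. Take $\nu$ distinct nonconstant rows of the Walsh–Hadamard matrix of order $h$, and extend them by ones to vectors $z_1,\dots,z_\nu\in\{\pm1\}^L$. Each vector has at least $L/4$ entries of either sign, and any two differ in at least $L/4$ positions.

The group $\mathrm{SL}_2(\mathbb Z/q\mathbb Z)$ acts doubly transitively on the $L$ points of the projective line. Let $\Pi_1,\Pi_2$ be the permutation matrices of $g_1,g_2$. Define

$$T_1=\mathbf iI_N,\qquad T_2=I_\nu\otimes\Pi_1,\qquad T_3=I_\nu\otimes\Pi_2,\qquad T_4=\bigoplus_{u=1}^\nu\operatorname{diag}(z_u).$$

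These matrices commute with every $J(\xi)$.

Let $\tau:=\sum_i\|[J,T_i]\|_F$. All distances below are Frobenius distances. Any matrix within $O(\tau)$ of $J$ has commutators of norm $O(\tau)$ with all $T_i$.

The matrix $X_1:=(J+T_1^*JT_1)/2$ is complex and is within $\tau/2$ of $J$. Apply (S) to its entries, with the group acting simultaneously on the row and column indices inside each $L\times L$ block. By double transitivity, we obtain a complex matrix $X_2$ within $O(\tau)$ of $J$ whose blocks have the form

$$(X_2)_{uv}=\alpha_{uv}I_L+\beta_{uv}(\mathbf 1\mathbf 1^\top-I_L).$$

For all $u,v$, there are at least $L(L/4-1)\ge L^2/8$ pairs $x\ne y$ with $z_u(x)\ne z_v(y)$. With $X_3:=\operatorname{diag}(\alpha_{11},\dots,\alpha_{\nu\nu})\otimes I_L$, we therefore have

$$\|[X_2,T_4]\|_F^2\ge L\sum_{u\ne v}|\alpha_{uv}|^2+\frac{L^2}2\sum_{u,v}|\beta_{uv}|^2\ge\frac12\|X_2-X_3\|_F^2 .$$

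Thus $X_3$, and hence $\operatorname{Sk}X_3$, is within $O(\tau)$ of $J$. Some $J(\xi)$ is a polar factor of $\operatorname{Sk}X_3$, and so $\|J-J(\xi)\|_F\le2\|J-\operatorname{Sk}X_3\|_F=O(\tau)$. □

We reduce from the bounded-degree maximum cut problem [13], in the following form, which follows from the results of Berman and Karpinski [1].

**(M)** *There is $\gamma>0$ such that it is NP-hard to estimate, within additive error $\gamma\nu$, the maximum cut size of a graph with $\nu$ vertices and degrees at most three.*

**Theorem 5.3.** *There is an absolute constant $c>0$ such that, over both $\mathbb H$ and $\mathbb C$, it is NP-hard to compute a number $\hat d$ with*

$$d(\breve A)\le\hat d\le(1+c)\,d(\breve A).$$

*This holds even when $B$ is diagonal with diagonal entries in $\{1,\dots,7\}$, $\|A\|_2\le1$, and the entries of $A$ lie in a fixed finite subset of $\mathbb Q+\mathbf i\mathbb Q$.*

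*Proof.* Take a graph as in (M), with $\nu\ge8$ vertices, $\ell$ edges, adjacency matrix $\Gamma_0$ and maximum cut size $\mu$. Then

$$\min_{\xi\in\{\pm1\}^\nu}\xi^\top\Gamma_0\xi=2\ell-4\mu .$$

Take $L$, $N$ and $T_i$ from Lemma 5.2, and put $\Gamma:=\Gamma_0\otimes I_L$, so that $\|\Gamma\|_2\le3$. Let $w$ be a positive integer, to be fixed below. Define Hermitian matrices $F$ and $G$ by the blocks

$$\begin{aligned}
(F_{1b},G_{1b})&=(I,-wI), && b=2,\dots,7,\\
(F_{2,2+i},G_{2,2+i})&=(T_i,-wT_i), && i=1,\dots,4,\\
(F_{27},G_{27})&=(\Gamma,\Gamma).
\end{aligned}$$

All other blocks on or above the diagonal are zero. The spectral norms of $F$ and $G$ are $O(w)$.

For $J\in\mathcal J$, we have

$$\langle F,JGJ\rangle=-2\sum_{a<b}\langle J_aF_{ab},G_{ab}J_b\rangle=20wN-\psi(J), \tag{5.2}$$

where

$$\psi(J):=2\langle J_2\Gamma,\Gamma J_7\rangle+w\chi(J),\qquad \chi(J):=\sum_{b=2}^7\|J_1-J_b\|_F^2+\sum_{i=1}^4\|J_2T_i-T_iJ_{2+i}\|_F^2 .$$

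If all seven blocks equal $J(\xi)$, then $\chi(J)=0$ and $\psi(J)=2L\,\xi^\top\Gamma_0\xi$.

For an arbitrary $J\in\mathcal J$, the triangle inequality gives $\|[J_2,T_i]\|_F\le3\sqrt{\chi(J)}$ and $\|J_2-J_7\|_F\le2\sqrt{\chi(J)}$. By Lemma 5.2, both $J_2$ and $J_7$ are within $O(\sqrt{\chi(J)})$ of the same $J(\xi)$. Each of these matrices has Frobenius norm $\sqrt N$. Hence, for an absolute constant $C_1$,

$$\psi(J)\ge2L\,\xi^\top\Gamma_0\xi-C_1\sqrt{N\chi(J)}+w\chi(J)\ge2L(2\ell-4\mu)-\frac{C_1^2N}{4w}.$$

We conclude that

$$\min_{J\in\mathcal J}\psi(J)=4L\ell-8L\mu+O(N/w). \tag{5.3}$$

Now set $A=\eta(\Sigma F-G\Sigma)$ and $\breve A=A+\epsilon\Sigma$. Lemma 5.1, (5.2) and (5.3) give

$$d(\breve A)^2=c_0-16\eta^2L\mu+O(\eta^2N/w)+O_w(\eta^3N),$$

where

$$c_0:=n+\|A\|_F^2-\eta^2\big(\|F\|_F^2+\|G\|_F^2+40wN-8L\ell\big)$$

is computable from the input.

Let $\eta$ be small enough, depending only on $w$, that $\|A\|_2\le1$. Taking $Q\in\mathcal J$ in Lemma 2.1 shows that $d(\breve A)^2\le n+\|A\|_F^2\le14N$. For $c\le1$, a number $\hat d$ as in the theorem therefore satisfies $\hat d^{\,2}=d(\breve A)^2+O(cN)$. Since $N=\nu L$,

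$$\left|\frac{c_0-\hat d^{\,2}}{16\eta^2L}-\mu\right|\le\nu\left(O(1/w)+O_w(\eta)+O(c/\eta^2)\right).$$

Fix first $w$, then a rational $\eta$, and then $c$, so that the right side is below $\gamma\nu$. These choices do not depend on the graph. The instance has order at most $28\nu^2$, has the stated form, and is constructed in polynomial time. The theorem follows from (M). □

## 6 Conclusion

Over the quaternions and the complex numbers, the closed-form projection for unit dual quaternions has an approximate extension to square matrices of every order. The distance to $\Omega_n$ equals the explicit quantity (1.2) up to an absolute factor, and Algorithm 2 attains such a factor in expectation. Unless P = NP, the distance admits no polynomial-time approximation scheme.

The constant in Theorem 4.1 is large and the constant in Theorem 5.3 is small. We have not tried to optimize either one, and the best achievable factor remains open. We also leave open whether a constant factor is achievable for dual real orthogonal matrices, where Example 4.6 shows that a different estimate is needed.

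## References

[1] P. Berman and M. Karpinski, On some tighter inapproximability results, in: *Automata, Languages and Programming (ICALP 1999)*, Lecture Notes in Comput. Sci. 1644, Springer, 1999, pp. 200–209.

[2] K. Daniilidis, Hand-eye calibration using dual quaternions, *Int. J. Rob. Res.* 18 (1999) 286–298.

[3] K. Fan and A.J. Hoffman, Some metric inequalities in the space of matrices, *Proc. Amer. Math. Soc.* 6 (1955) 111–116.

[4] N. Filonov and I. Kachkovskiy, A Hilbert–Schmidt analog of Huaxin Lin's theorem, arXiv:1008.4002, 2010.

[5] L. Glebsky, Almost commuting matrices with respect to normalized Hilbert–Schmidt norm, arXiv:1002.3082, 2010.

[6] A.W. Harrow, Quantum expanders from any classical Cayley graph expander, *Quantum Inf. Comput.* 8 (2008) 715–721.

[7] P. Henrici, Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices, *Numer. Math.* 4 (1962) 24–40.

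[8] I. Kachkovskiy and Y. Safarov, Distance to normal elements in $C^*$-algebras of real rank zero, *J. Amer. Math. Soc.* 29 (2016) 61–80.

[9] Z. Lai, L.-H. Lim and T. Tang, Stiefel optimization is NP-hard, *Optim. Lett.* 20 (2026) 1011–1023.

[10] C. Li, Y. Chen and D.-H. Li, A proximal linearized algorithm for dual quaternion optimization with applications in hand-eye calibration, *Pac. J. Optim.* 20 (2024) 213–228.

[11] Z. Li, C. Cui and J. Xie, Projecting onto the unit dual quaternion set, arXiv:2510.20425, 2025.

[12] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*, Progr. Math. 125, Birkhäuser, Basel, 1994.

[13] C.H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *J. Comput. System Sci.* 43 (1991) 425–440.

[14] L. Qi and Z. Luo, Eigenvalues and singular values of dual quaternion matrices, *Pac. J. Optim.* 19 (2023) 257–272.

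[15] K. Shu, The unbalanced Procrustes problem is NP-hard, arXiv:2612.01913, 2026.

[16] P. Śniady, Random regularization of Brown spectral measure, *J. Funct. Anal.* 193 (2002) 291–313.

[17] Y. Xie, A. Zhu and Y. Tang, Strong duality thresholds and minimum curvature for the nearest rectangular symplectic matrix problem, arXiv:2610.31298, 2026.

[18] F. Zhang, Quaternions and matrices of quaternions, *Linear Algebra Appl.* 251 (1997) 21–57.
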